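\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,paralist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\spn}{span}

\title{A Counting Proof of the Lower Bounds for Multi-Token Random-Walk Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random-walk (RW) learning trains a model by passing tokens among the nodes of a network. Yeh and Chen recently gave iteration complexity lower bounds, for non-convex, convex, and strongly convex objectives, when $m$ tokens walk on a complete graph with $N$ nodes and pool their information at meetings. Their argument analyzes the waiting times of the walks and then imports three optimization lower bounds. In this work, we give a short, self-contained proof that uses no probability: every node receives its own copy of one quadratic, and we count visits. The bounds keep their constants and hold on every trajectory of every graph. One correction is needed, because the stated strongly convex bound is false at condition number $\kappa=1$. We prove it for $\kappa\ge2$ and prove a corrected form for all $\kappa$. A brief supplement recovers the stated form in expectation unless both $\kappa<9/8$ and $m>6.9(N-2)$.
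\end{abstract}

\section{Introduction}

In decentralized learning, agents minimize the average of their private objectives by communicating along the edges of a graph. Random-walk (RW) methods do this with a token that moves between neighbors and is updated wherever it lands~\cite{johansson}. Several tokens may run at once and share information when they meet~\cite{hendrikx}. Lower bounds tell us how much this can help.

For one token, Even~\cite{even} adapted the distributed black-box model of~\cite{scaman} and obtained lower bounds in terms of the hitting time. Yeh and Chen~\cite[Theorem~1]{yeh} treated $m$ interacting tokens on a complete graph, and theirs is the only proof of that result known to us. It splits a chain of coordinates between two nodes, so that progress requires alternating visits. It then introduces acquisition times, compares their increments with geometric variables, establishes independence by the strong Markov property, applies Chebyshev's inequality, and sums the tails. Finally, it converts progress into error with three separate results from~\cite{even,nesterov}.

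All of this can be avoided by using a different hard instance, whose ingredients come from earlier work. Giving each summand its own block of coordinates and averaging over blocks is the method of Agarwal and Bottou~\cite{agarwal} for finite sums; see also~\cite{lan,zhou}. This is the closest precedent for our argument. Each block carries a variant of Nesterov's tridiagonal quadratic~\cite{nesterov} with a lightly weighted first term, as in Carmon et al.~\cite{carmon}. We choose the weights so that the Hessian is a multiple of the inverse Kac--Murdock--Szeg\H{o} matrix~\cite{kms}. Treating convex and strongly convex objectives with one family of functions is also a known device~\cite{arjevani,drori}.

In this work, we combine these ideas to reprove the bounds of Yeh and Chen. The contributions are the following.
\begin{enumerate}
\item \textbf{One deterministic inequality for all three cases.} A telescoping sum, a count of visits, and the arithmetic--geometric mean inequality give a single estimate with one free parameter. Two choices of the parameter yield the three bounds. No earlier lower bound and no property of random walks is used.
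\item \textbf{A correction at small condition numbers.} We show that the strongly convex bound of~\cite{yeh} cannot hold for all parameters. We prove it outside a small explicit region, in expectation when $\kappa<2$, and give a form that holds everywhere.
\end{enumerate}

\section{Problem Formulation}

\subsection{Network Model}
The nodes are $\cV=\{1,\dots,N\}$ with $N\ge2$. Node $u$ holds a differentiable function $f_u$, and the goal is to minimize
\begin{equation}\label{eq:problem}
f(x)=\frac1N\sum_{u\in\cV}f_u(x),\qquad x\in\R^d.
\end{equation}
We write $x^\star$ for a minimizer.

\subsection{Multi-token System and Token Meetings}
There are $m\ge1$ tokens, which start from a model $x_0$ at arbitrary nodes. In round $s=0,1,\dots$, token $i$ is at node $v_s^{(i)}$ and carries a model $x_s^{(i)}$. Tokens meet if they occupy the same node in the same round. In the complete-graph model of~\cite{yeh}, each token then jumps, independently and uniformly, to one of the other $N-1$ nodes.

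The error of a model $x$ is $\|\nabla f(x)\|^2$ in the non-convex case and $f(x)-f(x^\star)$ in the other two. Let $T_\epsilon^{(i)}$ be the first $s$ for which $x_s^{(i)}$ has error at most $\epsilon$.

\subsection{Information-Exchange Policies}
Two policies are studied in~\cite{yeh}. Under \textsc{Average-Gradient}, tokens that meet all step along the mean of their gradients. Under \textsc{Average-Model}, they step separately and then adopt the mean of the results. Both only form linear combinations of models and local gradients, so on noiseless losses they fall under Definition~\ref{def:bb} below.

\section{Convergence-Time Lower Bound on a Complete Graph}

We use the algorithm class of~\cite{yeh}, with the output rule made explicit as in~\cite{even}.

\begin{definition}[Multi-token Markov black-box procedure]\label{def:bb}
Token $i$ has an information set, initially $\cM_0^{(i)}=\{x_0\}$. In round $s$:
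\begin{compactenum}[(i)]
\item it queries its current node, which gives
\[
\widetilde{\cM}_{s+1}^{(i)}=\spn\bigl\{x,\ \nabla f_{v_s^{(i)}}(x):x\in\cM_s^{(i)}\bigr\};
\]
\item it pools with the tokens it meets, which gives
\[
\cM_{s+1}^{(i)}=\spn\bigcup_{j:\,v_s^{(j)}=v_s^{(i)}}\widetilde{\cM}_{s+1}^{(j)};
\]
\item it outputs any model $x_{s+1}^{(i)}\in\cM_{s+1}^{(i)}$.
\end{compactenum}
\end{definition}

\begin{assumption}\label{as:smooth}
The global objective $f$ in \eqref{eq:problem} has an $L$-Lipschitz gradient.
\end{assumption}

For a horizon $t\ge1$, the bounds of~\cite{yeh} are expressed through $q=1-\bigl(1-\frac1{N-1}\bigr)^m$ and
\[
R(t,q)=(1-q)\left[\ln\frac{1-q}{q}+2+\frac2{tq}\right],
\]
where $R(t,1)=0$ by continuity. We set
\begin{equation}\label{eq:Kn}
K\triangleq 2tq+R(t,q),\qquad n\triangleq t\min\{m/N,\,1\}.
\end{equation}
As in the classical bounds~\cite{nesterov,carmon}, the dimension and the hard functions may depend on the horizon.

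\begin{theorem}[$m$-token lower bound]\label{thm:main}
Let $\Delta,B>0$, $0<\mu\le L$, $\kappa=L/\mu$, and $t\ge1$. Fix $x_0\in\R^d$ with $d>N(t+1)$. In each case below there are functions $\{f_u\}$ satisfying Assumption~\ref{as:smooth} such that the bound holds for every realization of the walks, every token $i$, and every $x\in\cM_t^{(i)}$, in particular for $x=x_t^{(i)}$.
\begin{enumerate}
\item Non-convex case: $f(x_0)-f(x^\star)\le\Delta$, and
\begin{align}
\|\nabla f(x)\|^2&\ge\frac{L\Delta}{16K^2}\label{eq:nc}\\
&\ge\frac{L\Delta(N-1)^2}{64m^2t^2}\bigl(1+O(1/t)\bigr)^{-2}.\nonumber
\end{align}
\item Convex case: $f$ is convex, $\|x_0-x^\star\|\le B$, and
\begin{align}
f(x)-f(x^\star)&\ge\frac{3LB^2}{32(K+1)^2}\label{eq:c}\\
&\ge\frac{3LB^2(N-1)^2}{128m^2t^2}\bigl(1+O(1/t)\bigr)^{-2}.\nonumber
\end{align}
\item Strongly convex case: $f$ is $\mu$-strongly convex, $\|x_0-x^\star\|\le B$, and
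\begin{equation}\label{eq:sc0}
f(x)-f(x^\star)\ge\frac{\mu B^2}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2n}.
\end{equation}
If $\kappa\ge2$, then also
\begin{align}
f(x)-f(x^\star)&\ge\frac{\mu B^2}{2}\exp\left(-\frac{4K}{\sqrt\kappa}\right)\label{eq:sc1}\\
&\ge\frac{\mu B^2}{2}\exp\left(-\frac{8mt(1+O(1/t))}{(N-1)\sqrt\kappa}\right).\label{eq:sc2}
\end{align}
\end{enumerate}
The constants in $O(\cdot)$ depend only on $N$ and $m$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Substituting $K=2tq\bigl(1+\frac{R(t,q)}{2tq}\bigr)$ turns \eqref{eq:nc}, \eqref{eq:c}, and \eqref{eq:sc1} into the three bounds of~\cite[Theorem~1]{yeh}, with the same constants. The argument given there concerns the expected error. Theorem~\ref{thm:main} holds surely, and hence also in expectation.
\end{remark}

We add three comments on Theorem~\ref{thm:main}.
\begin{compactenum}[(i)]
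\item The proof uses only that at most $\min\{m,N\}$ nodes are occupied in a round. It therefore applies to any graph and any routing rule, even if all tokens share everything after each round. For one token on a graph with a large hitting time, the bound of~\cite{even} is stronger.
\item The natural parameter is $n$, which bounds the average number of rounds in which a node is occupied. This explains the role of $N/m$. The quantities $q$ and $R$ enter only when we match the constants of~\cite{yeh}.
\item In the first case convexity is simply not assumed, and our instance is a convex quadratic, as in~\cite[Theorem~1]{carmon}. Adding $L(1-\cos w)$ to each $f_u$, with a new coordinate $w$ started at $0$, makes $f$ non-convex and preserves \eqref{eq:nc}.
\end{compactenum}

\subsection{Small Condition Numbers}
In~\cite{yeh}, the bounds \eqref{eq:sc1} and \eqref{eq:sc2} are stated with no condition on $\kappa$. However, Nesterov's factor $\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^2$ is smaller than $e^{-4/\sqrt\kappa}$ and vanishes at $\kappa=1$. The next result shows that some condition is necessary, and recovers most of the range $\kappa<2$ in expectation. It is not used in the proof of Theorem~\ref{thm:main}.

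\begin{proposition}\label{prop:small}
Consider independent walks on the complete graph, and let $1\le\kappa<2$.
\begin{compactenum}[(a)]
\item For the functions constructed in case 3, the expected error of each token satisfies \eqref{eq:sc1} if $\kappa\ge9/8$ or $q\le0.999$. It is at least the right side of \eqref{eq:sc2} whenever $N\ge3$.
\item Let $\kappa=1$ and $t=2$, and let the starting nodes be independent and uniform. For each $N$ and all sufficiently large $m$, there is a procedure whose expected error violates \eqref{eq:sc1} for every admissible choice of $\{f_u\}$. For $N=2$ it also violates \eqref{eq:sc2}.
\end{compactenum}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

Thus we establish \eqref{eq:sc1}, at least in expectation, except when both $\kappa<9/8$ and $q>0.999$. The latter forces $m>6.9(N-2)$. This region contains the counterexamples in (b), and we do not determine exactly where inside it \eqref{eq:sc1} fails. The corrected bound \eqref{eq:sc0} holds there too.

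\subsection{Best-Token and Mean-Token Losses}
Let $T_\epsilon^{\mathrm{best}}$ and $T_\epsilon^{\mathrm{mean}}$ be the first times at which the minimum and the mean, respectively, of the $m$ token errors are at most $\epsilon$. Theorem~\ref{thm:main} bounds all tokens simultaneously, so it covers both criteria (cf.~\cite[Corollary~1]{yeh}).

\begin{corollary}\label{cor:times}
In any case of Theorem~\ref{thm:main}, let $\epsilon$ be smaller than the stated lower bound. Then $T_\epsilon^{(i)}$, $T_\epsilon^{\mathrm{best}}$, and $T_\epsilon^{\mathrm{mean}}$ all exceed $t$ on every realization.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Conclusion}
In this work, we derived the multi-token lower bounds of Yeh and Chen from one quadratic and a count of visits. The proof shows that the $N/m$ scaling of these bounds does not depend on how tokens move or meet. We also showed that the exponential form of the strongly convex bound needs a restriction on the condition number. Bounds that reflect the geometry of a sparse graph would have to use more than the number of visits, and remain a natural next question.

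\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We prove one inequality, \eqref{eq:master}, for a family of quadratics indexed by $\rho\in[0,1)$, and then choose $\rho$. We use the convention $0^0=1$.

\subsection{A Single Chain}
For $a>0$ and $z=(z_0,\dots,z_t)\in\R^{t+1}$, define
\[
g(z)=\frac{L}{2(1+\rho)^2}\Bigl[(1-\rho^2)(z_0-a)^2+\sum_{j=1}^t(z_j-\rho z_{j-1})^2\Bigr].
\]
Its Hessian is $L/(1+\rho)^2$ times the tridiagonal matrix with diagonal $(1,1+\rho^2,\dots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. By Gershgorin's theorem, the eigenvalues of the Hessian lie in $[\lambda,L]$, where
\[
\lambda=L\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^2.
\]
The minimum of $g$ is $0$, attained at $z_j^\star=a\rho^j$. Since $a^2\ge(1-\rho^2)\|z^\star\|^2$,
\begin{equation}\label{eq:gap}
g(0)\ge\tfrac L2(1-\rho)^2\|z^\star\|^2.
\end{equation}

We claim that, for $0\le k\le t$,
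\begin{equation}\label{eq:chain}
z_k=0\quad\Longrightarrow\quad g(z)\ge\rho^{2k}g(0).
\end{equation}
With $y=z-z^\star$, the bracket in $g$ equals $(1-\rho^2)y_0^2+\sum_{j=1}^t(y_j-\rho y_{j-1})^2$, and
\[
(y_j-\rho y_{j-1})^2=(1-\rho^2)(y_j^2-y_{j-1}^2)+(y_{j-1}-\rho y_j)^2\ge(1-\rho^2)(y_j^2-y_{j-1}^2).
\]
Sum this over $1\le j\le k$ and drop the other squares. The bracket is then at least $(1-\rho^2)y_k^2=(1-\rho^2)a^2\rho^{2k}$, which proves \eqref{eq:chain}.

\subsection{Counting Visits}
First take $x_0=0$ and work in $\R^{N(t+1)}$. Write $x$ as blocks $x[u]\in\R^{t+1}$, one per node, and set
\[
f_u(x)=Ng(x[u]),\qquad\text{so that}\qquad f(x)=\sum_{u\in\cV}g(x[u]).
\]
Then $f$ is $L$-smooth and $\lambda$-strongly convex, and $f(x^\star)=0$.

Let $k_u(s)$ be the number of rounds among $0,\dots,s-1$ in which node $u$ holds at least one token. We claim that every $\cM_s^{(i)}$ lies in the subspace
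\[
E_s=\{x:\ x[u]_j=0\text{ for all }u\in\cV\text{ and }j\ge k_u(s)\}.
\]
This holds for $s=0$, and $E_s\subseteq E_{s+1}$. The gradient $\nabla f_u(x)$ vanishes outside block $u$, and for $j\ge1$ its $j$th entry in that block is a linear combination of entries $x[u]_\ell$ with $\ell\ge j-1$. If $u$ is occupied in round $s$, then $k_u(s+1)=k_u(s)+1$, so $\nabla f_u$ maps $E_s$ into $E_{s+1}$. Taking spans does not leave $E_{s+1}$, and the claim follows by induction.

Each round occupies at most $\min\{m,N\}$ nodes, so $\sum_uk_u(t)\le Nn$. Also $k_u(t)\le t$, so \eqref{eq:chain} applies to every block. By the arithmetic--geometric mean inequality, every $x\in\cM_t^{(i)}$ satisfies
\begin{equation}\label{eq:master}
\boxed{\;f(x)\ \ge\ f(x_0)\cdot\frac1N\sum_{u\in\cV}\rho^{2k_u(t)}\ \ge\ f(x_0)\,\rho^{2n}.\;}
\end{equation}

For a general $x_0\in\R^d$, choose the $N(t+1)$ block coordinates along orthonormal directions orthogonal to $x_0$. Add $\frac L2\|\Pi(x-x_0)\|^2$ to every $f_u$, where $\Pi$ projects onto the remaining directions. This term is nonnegative, vanishes at $x_0$, and has no gradient in the blocks. So $f(x_0)$, $\|x_0-x^\star\|$, the eigenvalue bounds, and \eqref{eq:master} are unchanged. (Distinct initial models are handled in the same way, using up to $m$ more dimensions to make the blocks orthogonal to all of them.)

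\subsection{Comparing $n$ with $K$}
To match the constants of~\cite{yeh}, put $h=1+(t-1)q\ge\max\{1,tq\}$. We show that
\begin{equation}\label{eq:compare}
K\ge1.9\,h\qquad\text{and}\qquad K\ge\tfrac54\,n.
\end{equation}
Use $\min_{r\ge0}r(\ln r+b)=-e^{-1-b}$ and $e^b\ge eb$, with $r=1-q$ and $b=2/h$. This gives
\[
K=2h+(1-q)\Bigl[\ln\frac{1-q}{q}+\frac2{tq}\Bigr]\ge2h+r(\ln r+b)\ge2h-\frac{h}{2e^2}\ge1.9\,h.
\]
If $q\ge2/3$, it follows that $K\ge1.9\,tq\ge\frac54t\ge\frac54n$. If $q<2/3$, then $R(t,q)\ge0$. Since $n/t\le1$, concavity gives $q\ge1-e^{-n/t}\ge(1-e^{-1})n/t$, and so $K\ge2tq\ge\frac54n$ again.

\subsection{Choosing $\rho$}
In case 1, choose $a$ so that $f(x_0)=\Delta$. In cases 2 and 3, choose it so that $\|x_0-x^\star\|=B$. Summing \eqref{eq:gap} over the blocks then gives
\[
f(x_0)\ge\tfrac L2(1-\rho)^2B^2\ge\tfrac\lambda2B^2.
\]

\emph{Cases 1 and 2.} Take $\rho=K/(K+1)$. Then $\lambda=L/(2K+1)^2$, and \eqref{eq:compare} gives $\rho^{2n}\ge e^{-2n/K}\ge e^{-8/5}>\frac15$. In case 1, strong convexity gives $\|\nabla f(x)\|^2\ge2\lambda f(x)$. By \eqref{eq:master} and $K\ge1.9$,
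\[
\|\nabla f(x)\|^2\ge\frac{2L\Delta}{5(2K+1)^2}\ge\frac{L\Delta}{16K^2}.
\]
In case 2, \eqref{eq:master} gives
\[
f(x)\ge\frac{LB^2}{10(K+1)^2}\ge\frac{3LB^2}{32(K+1)^2}.
\]

\emph{Case 3.} Take $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Then $\lambda=\mu$, and \eqref{eq:master} gives \eqref{eq:sc0}. For $\kappa>1$, the function
\[
\phi(\kappa)\triangleq\sqrt\kappa\,\ln\frac1\rho=2\sum_{j\ge0}\frac{\kappa^{-j}}{2j+1}
\]
is decreasing, and $\phi(2)=2\sqrt2\ln(1+\sqrt2)=2.492\ldots<\frac52$. For $\kappa\ge2$ we therefore have $\rho^{2n}\ge e^{-5n/\sqrt\kappa}\ge e^{-4K/\sqrt\kappa}$, which is \eqref{eq:sc1}.

Finally, $q\le m/(N-1)$ and $R(t,q)$ is bounded in $t$. Hence $K+1\le\frac{2mt}{N-1}(1+O(1/t))$, which gives the three asymptotic forms. \qed

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

\subsection{Lower Bounds in Expectation}
Use the functions of case 3, so that $f(x_0)\ge\mu B^2/2$. Condition on the starting nodes and put $p=1/(N-1)$. Recall from \eqref{eq:compare} that $4K\ge7.6\,h$.

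Suppose first that $\kappa\ge9/8$. In each round after round $0$, a given node is occupied with probability at most $q$, so $\E k_u(t)\le h$. Also $\phi(\kappa)\le\phi(9/8)=3\sqrt2\ln(1+\sqrt2)<3.8$. Applying Jensen's inequality to the middle term of \eqref{eq:master},
\[
\E f(x_t^{(i)})\ge f(x_0)\rho^{2h}\ge f(x_0)e^{-7.6h/\sqrt\kappa}\ge f(x_0)e^{-4K/\sqrt\kappa}.
\]

For the other claims, fix a node $u\ne v_0^{(i)}$. In each round after round $0$, given the past, token $i$ avoids $u$ with probability at least $1-p$. Given also its new position, each other token independently avoids that position with probability at least $1-p$. Since $(1-p)^m=1-q$, with probability at least $(1-q)^{t-1}$ token $i$ avoids both $u$ and all other tokens in rounds $1,\dots,t-1$. A meeting in round $0$ takes place away from $u$ and adds nothing in block $u$. On this event, therefore, $x_t^{(i)}[u]=0$, and block $u$ contributes $f(x_0)/N$. Summing over $u$ and using $q\ge1/N$,
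\[
\E f(x_t^{(i)})\ge\Bigl(1-\frac1N\Bigr)(1-q)^{t-1}f(x_0)\ge(1-q)^tf(x_0).
\]
On $0\le q\le0.999$ we have $1-q\ge e^{-7q}$, by convexity and a check of the endpoints. For $\kappa<9/8$ we have $7tq\le7h\le4K/\sqrt\kappa$, and \eqref{eq:sc1} follows. If $N\ge3$, then $p\le1/2$ and $1-p\ge e^{-2p}$. Thus $(1-q)^t\ge e^{-2mt/(N-1)}$, which gives \eqref{eq:sc2} because $2\le8/\sqrt\kappa$. This proves (a).

\subsection{A Counterexample at $\kappa=1$}
If $\mu=L$, every admissible objective has the form $f(x)=f(x^\star)+\frac L2\|x-x^\star\|^2$. Hence
\[
x^\star=x_0-\frac1{LN}\sum_{u\in\cV}\nabla f_u(x_0).
\]
Let each token record $\nabla f_u(x_0)$ at every node $u$ it visits and share its records at meetings. It outputs $x^\star$ once it has all $N$ records, and $x_0$ until then. This is a procedure in the sense of Definition~\ref{def:bb}.

Token $i$ has all the records at $t=2$ provided that, for each $u\ne v_1^{(i)}$, some other token starts at $u$ and jumps to $v_1^{(i)}$. Given $v_1^{(i)}$ and $u$, the other tokens do so independently, each with probability $\frac1{N(N-1)}$. By the union bound,
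\[
\E\bigl[f(x_2^{(i)})-f(x^\star)\bigr]\le\frac{LB^2}{2}\,N\Bigl(1-\frac1{N(N-1)}\Bigr)^{m-1}.
\]
This tends to $0$ as $m\to\infty$. Meanwhile $q\to1$ and $K\to4$, so the right side of \eqref{eq:sc1} tends to $\frac12LB^2e^{-16}>0$. If $N=2$, every token visits both nodes in rounds $0$ and $1$. Its error is then $0$ for all $t\ge2$, so \eqref{eq:sc2} fails as well. This proves (b). \qed

\section{Proof of Corollary~\ref{cor:times}}\label{app:cor}
The information sets increase with time, so $x_s^{(i)}\in\cM_t^{(i)}$ for every $i$ and every $s\le t$. By Theorem~\ref{thm:main}, all these models have error greater than $\epsilon$. At each time $s\le t$, the minimum and the mean of the $m$ errors therefore also exceed $\epsilon$. \qed

\end{document}
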